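# Near-Optimal Output Containment Control of Linear Heterogeneous Multi-agent Systems with Relative Output Measurements, Uniformly over Leader-Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** A distributed output containment protocol is designed for linear heterogeneous followers, each of which measures only a weighted sum of relative outputs. The followers are stabilizable and detectable, know their own models, and have uniquely solvable regulator equations. They start together and communicate continuously and without delay over a fixed directed graph in which every follower is reachable from a leader. The graph may have cycles, and the leaders may be unstable and do not transmit their states.

The protocol achieves containment exponentially. The transient quadratic cost incurred by each follower exceeds its centralized full-information minimum by at most $c_iTR^2$. Here $T$ is an arbitrarily small design parameter and $R$ measures the largest initial condition. The constant $c_i$ does not depend on the graph, its weights, or the number of agents.

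The design uses coupling gains $g(h_i)$, where $h_i$ is a locally computed hitting time. Up to scaling of $g$, the uniform bound holds exactly when $1/g$ is integrable. On a path of $n$ integrators, any Lipschitz nearest-neighbor protocol with such a bound needs gains of order at least $n$. For fixed $T$ and any $\epsilon>0$, gains of order $n\log^{1+\epsilon}n$ suffice.

## 1 Introduction

Containment control asks a group of followers to enter the convex hull of several leaders using local information [1,2]. It describes convoys, robot teams and satellite formations in which only a few members carry good navigation equipment. The other members often differ in their dynamics and dimensions [3,4], and may sense only their outputs relative to their neighbors.

Mazouchi et al. [5] posed the optimal version of this problem. Their main result, Theorem 3, concerns an acyclic graph and marginally stable leaders that broadcast their states. It asserts that an observer-based implementation of a discounted linear quadratic gain achieves containment and minimizes the cost. Two difficulties remain. First, a discounted gain generally leaves a steady-state offset, so the containment assertion requires a different cost (see Example 1). Second, the gain is optimal when the state is known, and the cost incurred while the observers converge is not estimated. In a large network this cost can dominate.

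General directed graphs have been treated in related synchronization problems. Grip et al. [6] handle heterogeneous agents with relative outputs by a high-gain observer tuned with information about the graph. Li et al. [7] avoid such information through error-driven adaptive gains. Nojavanzadeh et al. [8] give graph-independent linear protocols for heterogeneous agents that also have local measurements. For identical agents, the adaptive protocols of Stoorvogel et al. [9] eventually bring the local disagreement below a prescribed level on every graph. Prescribed-time designs [10] fix the settling time by gains that become unbounded at the prescribed instant. These works do not bound the transient cost uniformly over graphs.

On the side of optimality, Jiao et al. [11] guarantee an upper bound on an $H_2$ cost for a given heterogeneous network. Lin and Huang [12] learn Riccati-based gains for unknown identical followers that measure their own outputs, using a bound on the graph spectrum. For a single unknown plant, Dinh et al. [13] recover the full-information optimal cost from a reset time onward. Size-independent performance is known to be impossible for broad classes of controllers, even on chains [14,15]. For vehicle chains, Khatir and Davison [16] obtain string stability with gains that increase along the chain.

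This paper lets the network compute suitable nonuniform gains on an arbitrary leader-rooted graph. The gains are functions of hitting times, whose connection with convergence rates is known [17] and is related to the landscape function of [18]. The estimate behind them is a version of the bounded Lyapunov function criterion for uniformly bounded passage times of Markov chains [19]. Recovering state-feedback performance with a fast observer is also a classical idea [20]. The new ingredient is an adaptation law for which the passage-time estimate holds from the initial instant, while the gains are still being computed. To the author's knowledge, the resulting protocol is the first whose incurred cost approaches the full-information optimum uniformly over all such graphs.

**The contributions are the following.**

1. A distributed adaptive observer is constructed whose decay rate is prescribed and whose overshoot bound is independent of the graph (Theorem 1).
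2. Exact containment and an arbitrarily small excess cost are obtained with graph-independent constants (Theorem 2). Acyclicity, marginal stability of the leaders, and transmission of their states are not required. The excess-cost bound also holds for the discounted cost of [5] (Corollary 1).
3. The integrability condition on the gain law is shown to be necessary for this design (Theorem 3).
4. On paths of integrators, no Lipschitz nearest-neighbor protocol is exactly optimal, and the growth of the proposed gains with the path length is optimal up to a polylogarithmic factor (Theorem 4).

As in [5], each follower knows its own model. Learning that model is not addressed.

Section 2 collects preliminaries, and Section 3 reduces containment to local systems. Section 4 designs the observer. Section 5 proves the main result and the lower bounds. Section 6 gives examples, and Section 7 concludes.

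## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|v|_W^2=v^\top Wv$. The vector of ones is $\mathbf 1$, $\operatorname{col}$ denotes stacking, and $\operatorname{Co}$ denotes the convex hull. Inequalities between vectors are entrywise.

### 2.2 Graph Theory

The followers are $\mathcal F=\{1,\dots,n\}$ and the leaders are $\mathcal R=\{n+1,\dots,n+m\}$. The constant weight $a_{ij}\ge0$ is positive when follower $i$ receives information from agent $j\ne i$. Leaders receive nothing. The follower rows of the Laplacian are $[L_1\ \ L_2]$. For scalars, vectors or matrices $v_1,\dots,v_n$, write

$$
(L_1v)_i=\sum_{j\in\mathcal F}a_{ij}(v_i-v_j)+\delta_iv_i,\qquad \delta_i=\sum_{k\in\mathcal R}a_{ik}. \tag{1}
$$

Follower $i$ can evaluate (1) from its neighbors' values.

**Assumption 1.** Every follower is reachable by a directed path from some leader.

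**Lemma 1** (Meng et al. [2]). *Under Assumption 1, the eigenvalues of $L_1$ have positive real parts, and $-L_1^{-1}L_2$ has nonnegative entries and unit row sums.*

The following comparison principle is standard.

**Lemma 2.** *Let $\mu(t)=\operatorname{diag}(\mu_i(t))$ have continuous positive diagonal entries. The transition matrix $\Phi(t,s)$ of $-\mu(t)L_1$ has nonnegative entries for $t\ge s$. Suppose that vectors $w_i$ and scalars $\bar w_i$ satisfy, for all $i$,*

$$
\dot w_i=-\mu_i(L_1w)_i+f_i,\qquad \dot{\bar w}_i+\mu_i(L_1\bar w)_i\ge|f_i|,\qquad |w_i(t_0)|\le\bar w_i(t_0).
$$

*Then $|w_i(t)|\le\bar w_i(t)$ for $t\ge t_0$.*

*Proof.* On a compact interval, $cI-\mu(t)L_1$ has nonnegative entries for large $c$. Hence so does its Peano–Baker series, which equals $e^{c(t-s)}\Phi(t,s)$. The comparison follows from variation of constants and the triangle inequality. ∎

In particular, $L_1^{-1}=\int_0^\infty e^{-L_1t}dt$ has nonnegative entries. Define

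$$
\tau=L_1^{-1}\mathbf 1,\qquad H=\max_i\tau_i. \tag{2}
$$

For a random walk that jumps from $i$ to $j$ at rate $a_{ij}$, the number $\tau_i$ is the mean time needed to reach a leader from $i$. The followers know neither $\tau$ nor $H$.

## 3 Output Containment Control: Reduction to Local Systems

This section states the model and shows that each follower needs to estimate only the observable part of a local augmented system.

The followers and leaders are

$$
\dot x_i=A_ix_i+B_iu_i+d_i,\qquad y_i=C_ix_i\in\mathbb R^q,\qquad i\in\mathcal F, \tag{3}
$$

$$
\dot\omega_k=S\omega_k,\qquad y_k=D\omega_k\in\mathbb R^q,\qquad k\in\mathcal R, \tag{4}
$$

with $D\ne0$. The state and input dimensions may depend on $i$. Follower $i$ measures $e_i+\nu_i$, where

$$
e_i=\sum_{j\in\mathcal F\cup\mathcal R}a_{ij}(y_i-y_j).
$$

The disturbances and sensor noises are measurable, with $|d_i|\le\bar d$ and $|\nu_i|\le\bar\nu$. They are zero unless they appear in a statement.

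**Assumption 2.** Each $(A_i,B_i)$ is stabilizable and each $(C_i,A_i)$ is detectable.

**Assumption 3.** For each $i$, there is exactly one solution $(\Pi_i,\Gamma_i)$ of

$$
\Pi_iS=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=D. \tag{5}
$$

**Assumption 4.** Follower $i$ knows $(A_i,B_i,C_i)$, its incoming weights and the dimension of $S$. It receives its neighbors' messages continuously, without delay or error. Leaders send only $(S,D)$ along their outgoing edges. All followers start at $t=0$.

Assumptions 2 and 3 are also made in [5]. No condition is placed here on the stability of $S$.

**Definition 1.** Output containment is achieved if $\operatorname{dist}\big(y_i(t),\operatorname{Co}\{y_k(t):k\in\mathcal R\}\big)\to0$ for every $i\in\mathcal F$.

Let $\omega_i^*$ be the convex combination of the leaders' states with weights given by row $i$ of $-L_1^{-1}L_2$. Put $\bar e_i=y_i-D\omega_i^*$. Then

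$$
\dot\omega_i^*=S\omega_i^*,\qquad e_i=(L_1\bar e)_i,\qquad \operatorname{dist}\big(y_i,\operatorname{Co}\{y_k:k\in\mathcal R\}\big)\le|\bar e_i|. \tag{6}
$$

As in [5], introduce $X_i=\operatorname{col}(x_i,\omega_i^*)$ and

$$
P_i=\operatorname{diag}(A_i,S),\qquad \bar B_i=\operatorname{col}(B_i,0),\qquad \bar C_i=[C_i\ \ {-D}].
$$

Let $\mathcal N_i$ be the unobservable subspace of $(\bar C_i,P_i)$, and let the rows of $U_i$ be an orthonormal basis of $\mathcal N_i^\perp$. Since $\mathcal N_i$ is $P_i$-invariant and lies in $\ker\bar C_i$, the vector $\chi_i=U_iX_i$ obeys

$$
\dot\chi_i=P_i^o\chi_i+B_i^ou_i+d_i^o,\qquad \bar e_i=C_i^o\chi_i. \tag{7}
$$

Here $P_i^o=U_iP_iU_i^\top$, $B_i^o=U_i\bar B_i$, $C_i^o=\bar C_iU_i^\top$ and $d_i^o=U_i\operatorname{col}(d_i,0)$. The pair $(C_i^o,P_i^o)$ is observable, and $|d_i^o|\le\bar d$. A similar removal of redundant modes is used in [6].

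**Lemma 3.** *Let Assumption 3 hold, and let $K_i$ vanish on the unobservable subspace of $(C_i,A_i)$. Then*

$$
\bar K_i=[K_i\ \ \ \Gamma_i-K_i\Pi_i] \tag{8}
$$

*vanishes on $\mathcal N_i$. Consequently $\bar K_iX_i=\bar K_iU_i^\top\chi_i$.*

*Proof.* Drop the index $i$. We first show that

$$
\mathcal P(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}
$$

is injective at each eigenvalue $\lambda$ of $S$. Otherwise, take a nonzero $\operatorname{col}(a,b)$ in its kernel and $\ell\ne0$ with $\ell^\top S=\lambda\ell^\top$. The real or imaginary part of $(a\ell^\top,b\ell^\top)$ is then a nonzero solution of the homogeneous version of (5), contrary to uniqueness.

The complexification of $\mathcal N$ is spanned by those of its elements $X=\operatorname{col}(x,\omega)$ that satisfy $(P-\lambda I)^rX=0$ for some $\lambda$ and $r$. It suffices to show that $\bar KX=K(x-\Pi\omega)+\Gamma\omega$ vanishes for these.

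If $\lambda$ is not an eigenvalue of $S$, then $\omega=0$. Hence $x$ is unobservable for $(C,A)$, and $\bar KX=Kx=0$.

If $\lambda$ is an eigenvalue of $S$, we prove $x=\Pi\omega$ and $\Gamma\omega=0$ by induction on $r$. The case $r=0$ is trivial. Let $\operatorname{col}(x',\omega')=(P-\lambda I)X$. By (5) and the induction hypothesis,

$$
\mathcal P(\lambda)\begin{bmatrix}x-\Pi\omega\\-\Gamma\omega\end{bmatrix}
=\begin{bmatrix}x'-\Pi\omega'\\ \bar CX\end{bmatrix}=0.
$$

Injectivity completes the induction. ∎

## 4 Distributed Adaptive Observer with Graph-Independent Transients

This section first designs the coupling gains and then uses them to estimate $\chi_i$.

A *gain law* is a nondecreasing, locally Lipschitz function $g:[0,\infty)\to(0,\infty)$. Given constants $b_i>0$, follower $i$ runs

$$
\dot h_i=g(h_i)\big(b_i-(L_1h)_i\big),\qquad h_i(t_0)=0,\qquad \mu_i=g(h_i). \tag{9}
$$

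The decisive condition is

$$
\int_0^\infty\frac{ds}{g(s)}\le1. \tag{10}
$$

Any gain law for which this integral is finite satisfies (10) after multiplication by a constant. Examples are $g(s)=(1+s)^2$ and

$$
g(s)=\epsilon^{-1}(e+s)\log^{1+\epsilon}(e+s),\qquad\epsilon>0. \tag{11}
$$

**Lemma 4.** *Under Assumption 1, for every gain law, the solution of (9) exists for all $t\ge t_0$ and satisfies $0\le h(t)\le h^*:=L_1^{-1}b$. Moreover, the functions $\phi_i(t)=\int_0^{h_i(t)}ds/g(s)$ satisfy*

$$
\dot\phi_i+\mu_i(L_1\phi)_i\ge b_i. \tag{12}
$$

*Proof.* Extend $g$ by $g(0)$ to negative arguments. On the maximal interval of existence, regard $\mu(t)$ as a given continuous function. By Lemma 2,

$$
h(t)=\int_{t_0}^t\Phi(t,s)\mu(s)b\,ds\ge0,\qquad h^*-h(t)=\Phi(t,t_0)h^*\ge0.
$$

The solution is therefore bounded and global.

The function $\varphi(r)=\int_0^rds/g(s)$ is concave, so

$$
g(h_i)\big(\varphi(h_i)-\varphi(r)\big)\ge h_i-r\qquad\text{for all }r\ge0.
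$$

Use this with $r=h_j$ and with $r=0$ in (1). It gives $\mu_i(L_1\phi)_i\ge(L_1h)_i$. By (9), $\dot\phi_i=b_i-(L_1h)_i$. Adding these two relations proves (12). ∎

Under (10), we have $0\le\phi_i\le1$ on every graph. This is the source of all the uniform estimates below.

**Lemma 5.** *Let Assumption 1 and (10) hold, and let $\mu_i$ be given by (9) with $b_i\ge2\alpha>0$. Let $\beta\ge0$ be continuously differentiable with $\dot\beta\ge-\alpha\beta$. Suppose that, on an interval starting at $t_0$ and for all $i$,*

$$
\dot w_i=-\mu_i\big((L_1w)_i+\nu_i\big)+f_i,\qquad |f_i|\le(b_i-2\alpha)\beta,\qquad |w_i(t_0)|\le\beta(t_0).
$$

*Then $|w_i(t)|\le2\beta(t)+\tau_i\bar\nu$ on that interval.*

*Proof.* Set $\bar w_i=\beta(1+\phi_i)+\tau_i\bar\nu$. From $L_1\mathbf 1\ge0$, $L_1\tau=\mathbf 1$ and (12),

$$
\dot{\bar w}_i+\mu_i(L_1\bar w)_i\ \ge\ \dot\beta(1+\phi_i)+b_i\beta+\mu_i\bar\nu\ \ge\ (b_i-2\alpha)\beta+\mu_i\bar\nu\ \ge\ |f_i-\mu_i\nu_i|.
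$$

Also $\bar w_i(t_0)\ge|w_i(t_0)|$. Lemma 2 and $\phi_i\le1$ give the result. ∎

The local observer gain is chosen by the method of Bass [21]. For $\alpha\ge1$, put $\hat P_i=P_i^o+(2\alpha+\|P_i^o\|)I$ and define $Y_i$, $F_i$ and $M_i$ by

$$
\hat P_i^\top Y_i+Y_i\hat P_i=C_i^{o\top}C_i^o,\qquad F_i=Y_i^{-1}C_i^{o\top},\qquad M_i=P_i^o-F_iC_i^o. \tag{13}
$$

Let $\kappa_i=(\|Y_i\|\|Y_i^{-1}\|)^{1/2}$ and

$$
k_i=\kappa_i\Big(1+\frac{4\|F_i\|+1}{\alpha}\Big),\qquad b_i=2\alpha+\|C_i^o\|\big(\|M_i\|k_i+4\|F_i\|+1\big). \tag{14}
$$

**Lemma 6.** *The matrix $Y_i$ is uniquely defined and positive definite, and $\|e^{M_it}\|\le\kappa_ie^{-2\alpha t}$ for $t\ge0$. The number $k_i=k_i(\alpha)$ is bounded by a polynomial in $\alpha$ on $[1,\infty)$.*

*Proof.* The matrix $-\hat P_i$ is Hurwitz and $(C_i^o,\hat P_i)$ is observable, which gives the first assertion. By (13),

$$
M_i^\top Y_i+Y_iM_i=-2(2\alpha+\|P_i^o\|)Y_i-C_i^{o\top}C_i^o\preceq-4\alpha Y_i.
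$$

This gives the exponential bound. By Cramer's rule, the entries of $Y_i$ and $Y_i^{-1}$ are rational functions of $\alpha$ without poles on $[1,\infty)$. They are therefore polynomially bounded, and so is $k_i$. ∎

The observer of follower $i$ consists of (9), with $b_i$ from (14), and

$$
\begin{aligned}
\dot\xi_i&=P_i^o\xi_i+B_i^ou_i+F_iz_i, & \xi_i(t_0)&=0,\\
\dot z_i&=\mu_i\big(e_i+\nu_i-(L_1\hat e)_i\big), & z_i(t_0)&=0,\\
\hat e_i&=C_i^o\xi_i+z_i .
\end{aligned} \tag{15}
$$

Each follower transmits the $q+1$ numbers $(\hat e_i,h_i)$. It uses no information about the other followers' models.

**Theorem 1.** *Let Assumption 1 and (10) hold, and let $\alpha\ge1$. Let $\rho\ge\max_j\max\{|\chi_j(t_0)|,|\bar e_j(t_0)|\}$, and put*

$$
\beta(t)=\rho e^{-\alpha(t-t_0)}+\bar d+H\bar\nu .
$$

*For arbitrary locally integrable inputs, the observer (9), (13)–(15) satisfies*

$$
|\bar e_i(t)-\hat e_i(t)|\le3\beta(t),\qquad |\chi_i(t)-\xi_i(t)|\le k_i\beta(t),\qquad t\ge t_0. \tag{16}
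$$

*The gain $\mu_i(t)$ is bounded by, and converges to, $g(h_i^*)$. It does not depend on the agents' states, the disturbances or the sensor noise.*

*Proof.* Let $\tilde\chi_i=\chi_i-\xi_i$ and $w_i=\bar e_i-\hat e_i=C_i^o\tilde\chi_i-z_i$. Equations (6), (7) and (15) give

$$
\dot{\tilde\chi}_i=M_i\tilde\chi_i+F_iw_i+d_i^o,\qquad
\dot w_i=-\mu_i\big((L_1w)_i+\nu_i\big)+C_i^o\dot{\tilde\chi}_i. \tag{17}
$$

This linear system does not involve the inputs. Its coefficients are bounded by Lemma 4, so its solutions are global.

We may assume $\rho>0$, since the case $\rho=0$ follows by a limit. Initially $\max_i|w_i|\le\beta$. Suppose that $t_1$ is the first time at which $\max_i|w_i|=4\beta$. Note that

$$
\int_{t_0}^te^{-2\alpha(t-s)}\beta(s)\,ds\le\frac{\beta(t)}{\alpha}.
$$

On $[t_0,t_1]$, Lemma 6 and the first equation of (17) therefore yield

$$
|\tilde\chi_i(t)|\le\kappa_i\rho e^{-2\alpha(t-t_0)}+\kappa_i(4\|F_i\|+1)\frac{\beta(t)}{\alpha}\le k_i\beta(t). \tag{18}
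$$

By (14), it follows that

$$
|C_i^o\dot{\tilde\chi}_i|\le\|C_i^o\|\big(\|M_i\|k_i+4\|F_i\|+1\big)\beta=(b_i-2\alpha)\beta .
$$

Lemma 5 now gives $|w_i|\le2\beta+H\bar\nu\le3\beta$ on $[t_0,t_1]$, contradicting the choice of $t_1$. Hence $\max_i|w_i|<4\beta$ for all time, and the same estimates prove (16).

Finally, $h^*-h$ solves the equation of Lemma 5 with $f=0$ and $\nu=0$. Taking $\beta(t)=e^{-\alpha(t-t_0)}\max_jh_j^*$ there shows that $h\to h^*$. The remaining assertions follow from Lemma 4 and the form of (9). ∎

## 5 Optimal Output Containment Control Problem

This section identifies the full-information optimum, approaches it by a distributed protocol, and then examines the limits of such protocols.

### 5.1 Problem Formulation and the Full-Information Optimum

Exact containment requires the steady-state input $\Gamma_i\omega_i^*$. As is usual in optimal output regulation [13,22,23], only the deviation from this input is penalized. For positive definite $Q_i$ and $W_i$, let

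$$
J_i=\int_0^\infty\big(|\bar e_i|_{Q_i}^2+|u_i-\Gamma_i\omega_i^*|_{W_i}^2\big)dt. \tag{19}
$$

Under Assumption 2, the Riccati equation

$$
A_i^\top\Psi_i+\Psi_iA_i+C_i^\top Q_iC_i-\Psi_iB_iW_i^{-1}B_i^\top\Psi_i=0 \tag{20}
$$

has a solution $\Psi_i\succeq0$ for which $K_i=-W_i^{-1}B_i^\top\Psi_i$ makes $A_i+B_iK_i$ Hurwitz. From now on, $\bar K_i$ is given by (8) with this $K_i$, and $\tilde x_i=x_i-\Pi_i\omega_i^*$. The next identity is standard; see, for example, [13].

**Lemma 7.** *Under Assumptions 2 and 3, the minimum of $J_i$ over all locally square-integrable inputs is $J_i^*=\tilde x_i(0)^\top\Psi_i\tilde x_i(0)$. Whenever $J_i<\infty$,*

$$
J_i-J_i^*=\int_0^\infty|u_i-\bar K_iX_i|_{W_i}^2dt. \tag{21}
$$

*Moreover, $\bar K_i$ vanishes on $\mathcal N_i$.*

*Proof.* Drop the index and put $\tilde u=u-\Gamma\omega^*$. By (5), $\dot{\tilde x}=A\tilde x+B\tilde u$ and $\bar e=C\tilde x$. Choose $G$ with $A-GC$ Hurwitz. If $J<\infty$, then

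$$
\dot{\tilde x}=(A-GC)\tilde x+G\bar e+B\tilde u
$$

is a stable system with square-integrable input, so $\tilde x\to0$. By (20),

$$
\frac d{dt}(\tilde x^\top\Psi\tilde x)+|\bar e|_Q^2+|\tilde u|_W^2=|\tilde u-K\tilde x|_W^2=|u-\bar KX|_W^2 .
$$

Integration gives (21), and $u=\bar KX$ attains the minimum.

If $\omega^*=0$ and $x(0)$ is unobservable for $(C,A)$, the zero input has zero cost. Hence $\Psi x(0)=0$ and $Kx(0)=0$. Lemma 3 now applies. ∎

The followers' dynamics and costs are decoupled. Thus $\sum_iJ_i^*$ is also the least total cost for a central controller that knows the graph, all models and all states.

The initial condition is measured by the largest uncontrolled motion over one unit of time:

$$
R=\max_{j\in\mathcal F}\ \max_{0\le t\le1}\ \max\big\{|e^{P_jt}X_j(0)|,\ |\bar C_je^{P_jt}X_j(0)|\big\}. \tag{22}
$$

Each $\omega_j^*$ is a convex combination of leaders' states. Hence $R$ is at most a constant times the largest initial state of any agent, where the constant depends only on a common bound for $\|A_j\|$, $\|C_j\|$, $\|S\|$ and $\|D\|$.

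A constant is called *local* to follower $i$ if it depends only on $(A_i,B_i,C_i,Q_i,W_i,S,D)$.

**Problem 1** (Graph-uniform near-optimal containment). Find protocols, indexed by a small parameter $T>0$ and respecting Assumption 4, that achieve containment and satisfy $J_i\le J_i^*+c_iTR^2$, with local constants $c_i$, on every graph satisfying Assumption 1.

### 5.2 Distributed Near-Optimal Output Containment Control

All followers use the same gain law $g$ and the same $T\in(0,1/2]$. They set $\alpha=T^{-2}$.

---

**Algorithm 1: Protocol of follower $i$**

1. On $[0,T)$, apply $u_i=0$. Run a separate copy of (9), with $t_0=0$ and $b_i=2\alpha$, and call its gain $\mu_i^0$. Update $Z_i=(\sigma_i,S_i,D_i)$ by
$$
\dot Z_i=\mu_i^0\sum_{j\in\mathcal F\cup\mathcal R}a_{ij}(Z_j-Z_i),\qquad Z_i(0)=0,
$$
where $Z_k=(1,S,D)$ for $k\in\mathcal R$.
2. At time $T$, take $(S_i,D_i)/\sigma_i$ as the leaders' model. Compute (5), (7), (13), (14) and $\bar K_i$.
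3. From $t_0=T$ onward, run the observer (9), (15). Keep $u_i=0$ on $[T,2T)$.
4. For $t\ge2T$, apply $u_i=\bar K_iU_i^\top\xi_i$.

---

Step 1 is the model estimator of [5,24] with the gains (9). The division in Step 2 is borrowed from ratio consensus [25].

**Theorem 2** (Main result). *Let Assumptions 1–4 hold, let $g$ satisfy (10), and let $0<T\le1/2$. Then Algorithm 1 is well defined, and its gains are bounded on each graph. There are local constants $c_i,\lambda_i>0$, independent of $T$, $g$, $n$, $m$, the graph and the other followers, with the following properties.*

1. *Without disturbances and noise, output containment is achieved, and for all $t\ge0$,*
$$
|\bar e_i(t)|+|x_i(t)-\Pi_i\omega_i^*(t)|+|u_i(t)-\Gamma_i\omega_i^*(t)|\le c_iRe^{-\lambda_it}. \tag{23}
$$
2. *Without disturbances and noise, the cost incurred from time zero satisfies*
$$
0\le J_i-J_i^*\le c_iTR^2. \tag{24}
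$$
3. *With bounded disturbances and sensor noise,*
$$
\limsup_{t\to\infty}|\bar e_i(t)|\le c_i\,k_i(T^{-2})\,(\bar d+H\bar\nu). \tag{25}
$$

*In particular, Algorithm 1 solves Problem 1.*

*Proof.* We first check Step 2. Let $Z_*=(1,S,D)$. The differences $\tilde Z_i=Z_*-Z_i$ satisfy

$$
\dot{\tilde Z}_i=-\mu_i^0(L_1\tilde Z)_i,\qquad \tilde Z_i(0)=Z_*.
$$

By linearity, $\tilde Z_i=(1-\sigma_i)Z_*$, so $Z_i=\sigma_iZ_*$. Lemma 5 with $\beta=e^{-\alpha t}$, $f=0$ and $\nu=0$ gives

$$
|1-\sigma_i(T)|\le2e^{-1/T}<\tfrac12 .
$$

Step 2 therefore divides by a number larger than $1/2$ and recovers $(S,D)$ exactly. The gains are bounded by Lemma 4. Given these gains, the closed loop is linear with piecewise continuous coefficients, so its solution is global.

Now let $\bar d=\bar\nu=0$, and put $v_i=u_i-\bar K_iX_i$. All inputs vanish before time $2T\le1$, so (22) gives

$$
|v_i(t)|\le\|\bar K_i\|R,\qquad0\le t<2T. \tag{26}
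$$

For the same reason, Theorem 1 applies with $t_0=T$ and $\rho=R$. By Lemma 6, the local constant

$$
\bar k_i=\max\Big\{1,\ \sup_{\alpha\ge4}k_i(\alpha)e^{-\sqrt\alpha}\Big\}
$$

is finite. Since $\bar K_i$ vanishes on $\mathcal N_i$, we have $v_i=-\bar K_iU_i^\top\tilde\chi_i$ for $t\ge2T$. Using (16) and $\alpha T=\sqrt\alpha$,

$$
|v_i(t)|\le\|\bar K_i\|k_iRe^{-\alpha(t-T)}\le\|\bar K_i\|\bar k_iRe^{-\alpha(t-2T)},\qquad t\ge2T. \tag{27}
$$

Because $\alpha\ge4$ and $2T\le1$, estimates (26) and (27) imply

$$
|v_i(t)|\le\|\bar K_i\|\bar k_iRe^{-4(t-1)},\qquad t\ge0.
$$

The regulated state satisfies

$$
\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i+B_iv_i+d_i,\qquad \bar e_i=C_i\tilde x_i,\qquad u_i-\Gamma_i\omega_i^*=K_i\tilde x_i+v_i. \tag{28}
$$

Also $|\tilde x_i(0)|\le(1+\|\Pi_i\|)R$. Choose $\lambda_i\in(0,4)$ such that $A_i+B_iK_i+\lambda_iI$ is Hurwitz. Variation of constants in (28) gives (23), and containment follows from (6).

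By (23), $J_i$ is finite. Substituting (26) and (27) into (21) gives

$$
0\le J_i-J_i^*\le\|W_i\|\|\bar K_i\|^2\Big(2T+\frac{\bar k_i^2T^2}{2}\Big)R^2,
$$

which proves (24).

With disturbances and noise, Steps 1 and 2 return the same model. Theorem 1, with $\rho$ determined by the states at time $T$, gives

$$
\limsup_{t\to\infty}|v_i(t)|\le\|\bar K_i\|k_i(\bar d+H\bar\nu).
$$

Since $A_i+B_iK_i$ is Hurwitz and $k_i\ge1$, equation (28) yields (25). Take $c_i$ to be the largest of the local constants obtained. ∎

**Remark 1.** In the absence of disturbances and noise, $\xi_i-\chi_i$ and $z_i$ tend to zero by (16). If the leaders' states are zero, then $x_i$, $\xi_i$ and $z_i$ all tend to zero. By (23), the large observer gains cause no peaking in the plant states or inputs as $T\to0$ or $n\to\infty$.

**Remark 2.** The bound (25) on the effect of process disturbances is independent of the graph. The factor $H$ in front of the sensor noise cannot be avoided in general; see Example 3.

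The same protocol nearly minimizes the discounted cost of [5],

$$
V_i=\int_0^\infty e^{-\gamma_it}\big(|\bar e_i|_{Q_i}^2+|u_i|_{W_i}^2\big)dt,\qquad\gamma_i>0 .
$$

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that the eigenvalues of $S$ have real parts below $\gamma_i/2$. Replace $\bar K_i$ in Algorithm 1 by the full-information optimal gain $\bar K_i^\gamma$ for $V_i$. Then $0\le V_i-V_i^*\le c_i^\gamma TR^2$, where $V_i^*$ is the full-information minimum and $c_i^\gamma$ depends only on local data and $\gamma_i$.*

*Proof.* By the Hautus test, the system $(P_i-\frac{\gamma_i}2I,\bar B_i,\bar C_i)$ is stabilizable and detectable. Apply the proof of Lemma 7 to this system, with state $e^{-\gamma_it/2}X_i$ and input $e^{-\gamma_it/2}u_i$. Every input of finite cost satisfies

$$
V_i-V_i^*=\int_0^\infty e^{-\gamma_it}|u_i-\bar K_i^\gamma X_i|_{W_i}^2dt .
$$

An initial state in $\mathcal N_i$ has zero cost under zero input. Hence the Riccati solution, and with it $\bar K_i^\gamma$, vanishes on $\mathcal N_i$. This is the only property of the gain used in (26) and (27), so both remain valid. The cost is finite because $P_i+\bar B_i\bar K_i^\gamma-\frac{\gamma_i}2I$ is Hurwitz. Integration gives the bound. ∎

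Corollary 1 does not assert containment, which can fail for the discounted gain.

### 5.3 Limits of Distributed Near-Optimal Containment

Both lower bounds use the directed path. There is one leader, now labeled $0$, and follower $k$ receives information only from agent $k-1$, with weight one.

**Theorem 3.** *Let $g$ be a gain law with $\int_0^\infty ds/g(s)=\infty$. Run Algorithm 1, with any fixed $T\in(0,1/2]$, on a path of $n$ identical followers satisfying Assumptions 2–4, with $X_k(0)=X_0$ for all $k\ge1$. Then*

$$
\liminf_{n\to\infty}(J_n-J_n^*)\ge\int_0^\infty|\bar Ke^{Pt}X_0|_W^2dt. \tag{29}
$$

*The right side is independent of $T$ and is positive if $\bar KX_0\ne0$. Thus, if $\bar K\ne0$, no local constant makes (24) valid for all $T$ and $n$.*

*Proof.* Induction along the path gives $\sigma_k(t)>0$ for $0<t\le T$, so Step 2 still recovers $(S,D)$. The followers have the same design matrices and the same constant $b$ in (14). Hence $h_k^*=bk$, and Lemma 4 gives $\mu_k(t)\le\bar\mu_k:=g(bk)$.

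Let $\chi^0(t)=e^{P^ot}UX_0$. For $t\ge T$, define

$$
\zeta_k=\chi^0-\tilde\chi_k,\qquad p_k=C^o\chi^0-w_k\quad(1\le k\le n),\qquad p_0=C^o\chi^0 .
$$

For $k\ge1$, both $\zeta_k$ and $p_k$ vanish at time $T$. By (17),

$$
\dot\zeta_k=M\zeta_k+Fp_k,\qquad \dot p_k=\mu_k(p_{k-1}-p_k)+C^o\dot\zeta_k .
$$

Put $\pi_0=1$ and $\pi_k=\prod_{j=1}^k(1+1/\bar\mu_j)^{-1}$. Let $E(t)$ be the largest of the numbers

$$
(1+\|C^o\||X_0|)e^{\|P^o\|t},\qquad |\zeta_k|/\pi_k,\qquad |p_k|/\pi_k\qquad(1\le k\le n).
$$

Then $E>0$ and $|p_0|\le E$. When $|p_k|/\pi_k$ attains the maximum, its derivative is at most

$$
-\mu_kE+\mu_k(1+1/\bar\mu_k)E+\|C^o\|(\|M\|+\|F\|)E\ \le\ \big(1+\|C^o\|(\|M\|+\|F\|)\big)E .
$$

When another entry attains it, the derivative of that entry is at most $\|P^o\|E$ or $(\|M\|+\|F\|)E$. The upper right derivative of $E$ is therefore at most $cE$, with $c$ independent of $n$. Since $E(T)$ is also independent of $n$,

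$$
|\zeta_n(t)|\le\pi_nE(T)e^{c(t-T)}.
$$

The integral test gives $\sum_k1/g(bk)=\infty$, so $\pi_n\to0$. Hence $\tilde\chi_n(t)\to\chi^0(t)$ for every $t\ge T$. It follows that $u_n(t)-\bar KX_n(t)\to-\bar Ke^{Pt}X_0$ for $t\ge2T$. For $t<2T$, these two quantities are equal. Identity (21) and Fatou's lemma give (29); indices with $J_n=\infty$ do not affect this lower bound. ∎

The next bound applies to other protocols as well. Consider a path of $n\ge2$ integrators with a constant leader:

$$
\dot x_k=u_k,\qquad y_k=x_k,\qquad S=0,\qquad D=Q_k=W_k=1. \tag{30}
$$

Let the absolutely continuous vector $s_k$ consist of $x_k$ and the controller state of follower $k$, and let $s_0=\omega$ be the leader's state. Compare two experiments with $\omega=\pm\omega_0$, where $\omega_0>0$. Both have $x_k(0)=0$ and the same initial controller states, so $R=\omega_0$. Write $\Delta_k=|s_k^+-s_k^-|$.

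We say that the protocol has *gain at most* $\Lambda\ge1$ in these experiments if

$$
|\dot s_k^+-\dot s_k^-|\le\Lambda(\Delta_k+\Delta_{k-1})\quad\text{a.e. on }[0,n],\qquad1\le k\le n. \tag{31}
$$

This holds whenever $\dot s_k=G_k(t,s_k,s_{k-1})$ with $G_k$ being $\Lambda$-Lipschitz in the states. The maps $G_k$ may be nonlinear, time-varying, and designed with knowledge of the graph.

**Theorem 4.** *For the network (30) and any protocol satisfying (31), at least one of the two experiments has*

$$
J_n-J_n^*\ge\frac{n-1}{72\,\Lambda^{n/(n-1)}}\,R^2. \tag{32}
$$

*Proof.* The argument is a propagation estimate of Lieb–Robinson type [26]. We have $\Delta_0=2\omega_0$ and $\Delta_k(0)=0$ for $k\ge1$. Gronwall's inequality and induction give

$$
\Delta_k(t)\le\Lambda\int_0^te^{\Lambda(t-s)}\Delta_{k-1}(s)\,ds\le2\omega_0e^{\Lambda t}\frac{(\Lambda t)^k}{k!},\qquad 0\le t\le n.
$$

Set $r=n-1$, $\theta=\Lambda^{-1/r}/18$ and $t_*=\theta r/\Lambda$. Note that $r!\ge(r/e)^r$, $\Lambda t_*\le n$ and $e^{1+\theta}<3$. For $t\le t_*$, it follows that

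$$
\max\{\Delta_{n-1}(t),\Delta_n(t)\}\le2\omega_0(\theta e^{1+\theta})^r\le\frac{2\omega_0}{6^r\Lambda}\le\frac{\omega_0}{3\Lambda}.
$$

Since $u_n$ is a component of $\dot s_n$, condition (31) gives

$$
|u_n^+-u_n^-|+|x_n^+-x_n^-|\le(2\Lambda+1)\frac{\omega_0}{3\Lambda}\le\omega_0\quad\text{a.e. on }[0,t_*].
$$

For (30), $\bar KX_n=\omega-x_n$. The functions $v^\pm=u_n^\pm+x_n^\pm\mp\omega_0$ therefore satisfy $|v^+-v^-|\ge\omega_0$, and hence $|v^+|^2+|v^-|^2\ge\omega_0^2/2$, a.e. on $[0,t_*]$.

If either cost is infinite, there is nothing to prove. Otherwise, (21) shows that one excess cost is at least $t_*\omega_0^2/4$, which is (32). ∎

**Remark 3.** By (32), no protocol satisfying (31) is exactly optimal. Moreover, an excess cost of at most $\varepsilon R^2$ requires $\Lambda\ge(1-o(1))\,n/(72\varepsilon)$ as $n\to\infty$.

In Algorithm 1, the variables $Z_k$ and the adaptive gains coincide in the two experiments. The remaining equations are linear, so (31) holds with $\Lambda=O(g(bn))$ for fixed $T$. The gain law (11) then gives $\Lambda=O(n\log^{1+\epsilon}n)$. This comparison concerns paths only. On other directed graphs, $H$ and the limiting gains can be exponentially large in $n$.

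**Remark 4.** Theorem 4 also covers error-driven adaptive gains. Suppose that the maps $G_k$ are time-invariant and $\Lambda$-Lipschitz near the initial state, with $\Lambda$ independent of $n$, and that this state is an equilibrium when $\omega=0$. For each $n$, continuous dependence gives (31) for sufficiently small $\omega_0$. The worst-case ratio $(J_n-J_n^*)/R^2$ then grows at least linearly in $n$. The law (9) avoids this obstruction because it raises the gains even when all errors are small.

## 6 Illustrative Examples

The following examples are evaluated in closed form.

**Example 1** (The discounted gain). Take one leader and one follower, with $A=-1$, $S=0$ and $B=C=D=Q=W=\gamma=1$. These data satisfy the assumptions of Theorem 3 in [5], including its bound $\gamma\le2$. The first row $(\psi_1,\psi_2)$ of the discounted Riccati solution satisfies

$$
\psi_1^2+3\psi_1=1,\qquad\psi_1>0,\qquad\psi_2=-\frac1{2+\psi_1}.
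$$

The optimal input is $u=-\psi_1x+\omega/(2+\psi_1)$, and therefore

$$
y(t)\to\frac{\omega}{(1+\psi_1)(2+\psi_1)}=\frac\omega3 .
$$

Convergent observers do not change this limit. The containment assertion of that theorem thus fails when $\omega\ne0$, which is why Theorem 2 uses the cost (19).

**Example 2** (A directed ring). Let $n\ge2$, $a_{i,i-1}=1$ for $2\le i\le n$, and $a_{1n}=1$. One constant leader, with $D=1$, is attached to follower 1 with weight one. Then $\tau_i=n+i-1$. Take $\dot x_i=x_i+u_i$, $y_i=x_i$ and $Q_i=W_i=1$.

The state observer of [5], with a common fixed gain $\ell>0$, has error matrix $I-\ell L_1$. Its off-diagonal entries are nonnegative, and

$$
(I-\ell L_1)\tau=\tau-\ell\mathbf 1\ge(1-\ell/n)\tau .
$$

That observer is therefore unstable for $n>\ell$. In contrast, Algorithm 1 achieves containment for every $n$, and

$$
J_i\le(1+\sqrt2)\,(x_i(0)-\omega)^2+cTR^2
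$$

with an absolute constant $c$. Its observer coupling gains never exceed $g((2n-1)b)$.

**Example 3** (Sensor noise). Put the agents (30) on any graph with one leader that satisfies Assumption 1, and let $\nu_i\equiv\bar\nu$. The measurements are

$$
e_i+\bar\nu=\big(L_1(\bar e+\bar\nu\tau)\big)_i .
$$

These are the noise-free measurements of integrators with states $x_i+\bar\nu\tau_i$. Any protocol that uses the information of Section 3 and achieves noise-free containment from every initial state therefore produces $\bar e_i\to-\bar\nu\tau_i$. The largest error tends to $H\bar\nu$. Thus (25) has the best possible dependence on the graph for the worst follower.

## 7 Conclusions

Heterogeneous linear followers with known own models can achieve exact output containment from relative outputs, at a cost arbitrarily close to the centralized full-information minimum. Under Assumptions 1–4, one protocol does this on every leader-rooted directed graph, with cost and convergence bounds that do not depend on the graph or its size. The integrability condition on its gain law is necessary for this design. On paths, the growth of its gains is within a polylogarithmic factor of the least possible for Lipschitz nearest-neighbor protocols. Communication delays, switching graphs and unknown follower models are not covered.
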